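# Reciprocal Gaps: A One-Identity Proof of Winner-Take-All in GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mean-field model of Group Relative Policy Optimization (GRPO), the correct reasoning modes of a prompt compete through a quadratic replicator flow. The central theorem of Rad et al. (2026a) says that the initially most likely correct mode absorbs all of the correct mass, and that mixed equilibria can be reached only from ties. We prove it from one identity: every difference of reciprocal mode probabilities solves the same scalar linear equation. The proof needs no Lyapunov function, order-preservation lemma, prior classification of equilibria, or auxiliary clock. It covers every initial distribution, including ties and zeros, and gives an explicit exponential bound. The same identity yields the sharp collapse rate and the convergence of the reversed flow to the uniform distribution. We also give a short proof of that paper's bonus-uniqueness theorem for four or more modes, and a counterexample for three.

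## 1. Introduction

Reinforcement learning with verifiable rewards (RLVR) gives every correct solution the same reward. Even so, training with GRPO (Shao et al., 2024) tends to leave a model with one way of solving each problem. Rad et al. (2026a), cited below as [R], explain this **diversity collapse** through an ODE on the simplex of correct modes, and design their G²RPO algorithm to reverse it. Their diagnosis rests on a winner-take-all theorem [R, Theorem B.7]. Its proof is sketched using a quartic potential, a list of equilibria, and an order-preservation lemma.

Our question is: *can the limit of the flow be read directly from the equation?*

It can. If $y_1,\dots,y_K$ are the normalized probabilities of the correct modes, then

$$
\frac{d}{d\tau}\Big(\frac1{y_j}-\frac1{y_m}\Big)=\|y\|_2^2\,\Big(\frac1{y_j}-\frac1{y_m}\Big),
\qquad \|y\|_2^2\ge\frac1K .
$$

When mode $j$ starts behind mode $m$, the bracket is positive and grows exponentially. Hence $1/y_j\to\infty$, and mode $j$ dies out.

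All results concern the mean-field ODE, which we take as the definition of the model. No proof below relies on a lemma of [R].

**Contributions.**

- **A direct proof of winner-take-all.** From any initial point, the flow converges to the uniform distribution on the initially most likely modes (Theorem 4.2).
- **Exact stable sets.** The equilibria and their stable sets follow from the convergence theorem (Corollary 4.3). Together, these two results contain [R, Theorem B.7].
- **Rates and sign reversal.** The same identity gives the leading constants of the collapse, and the uniform limit for incorrect modes and for G²RPO (Appendix A).
- **A corrected uniqueness theorem.** The other numbered theorem of [R], Theorem C.8, characterizes inverse-probability bonuses on $n\ge3$ modes. We prove it for $n\ge4$ and show that it fails for $n=3$ (Appendix B).

## 2. Related Work

**Winner-Take-All in RLVR.** The mean-field model and its winner-take-all behavior appear in Rad et al. (2026b). Sinha et al. (2026) and Lochab et al. (2026) explain collapse by positive feedback in probability ratios. A winner-take-all limit for a mode-level flow with a unique initial leader is also obtained by d'Aliberti et al. (2026, Appendix P). For a related value–softmax model, Varre et al. (2026) prove a one-hot limit by establishing order preservation and then bounding ratios.

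**Autocatalytic Replicator Dynamics.** The ODE is the classical equation of autocatalytic replication (Eigen & Schuster, 1979; see Hofbauer & Sigmund, 1998, for the general theory). Bratus et al. (2026, Section 1.2) describe its equilibria, their linearizations, and the rule that selects the survivor. Neither the qualitative picture nor the Jacobian calculation in Corollary 4.3 is new.

**Reciprocal Coordinates.** Passing to $1/y_j$ is the textbook substitution for a Bernoulli equation. The closest earlier use we know is by Barzdukas et al. (2026, Lemma A.2), who study softmax gradient ascent through the coordinates $e^{-\theta_j}$ and their differences, where $\theta$ denotes the logits. Such differences also enter the no-crossing potential of Varre et al. (2026). Moreover, the parametrization in [R, Lemma B.11], stated there without proof and not used for the theorem, implies that reciprocal gaps share a common factor. Our simplification is to take reciprocals of the *normalized* probabilities. The common factor then has growth rate $\|y\|_2^2$, which is bounded below on the whole simplex, so nothing about the long-time behavior has to be established first.

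## 3. GRPO as a Collision Flow on the Simplex

Fix a prompt with $K\ge2$ good modes and $M\ge1$ bad modes. Let $p\in(0,1)$ be the total bad mass. Let $y\in\Delta^{K-1}$ and $z\in\Delta^{M-1}$ be the distributions within the two blocks, where $\Delta^{n-1}$ is the probability simplex in $\mathbb R^n$.

**Mean-Field Dynamics.** Put $L_x:=\|x\|_2^2$, and define the *collision field* by $V(x)_j:=x_j(x_j-L_x)$. The model of [R] is

$$
\dot y=\kappa(p)V(y),\qquad \dot z=-\kappa(p)V(z),\qquad \dot p=-\kappa(p)\,p(1-p)(L_y+L_z), \tag{1}
$$

with $\kappa(p)=\eta\sqrt{p(1-p)}$ and $\eta>0$. Define the internal time by $d\tau=\kappa(p)\,dt$, and write a prime for $d/d\tau$. The good block then solves

$$
y_j'=y_j(y_j-L_y),\qquad y(0)=q\in\Delta^{K-1}. \tag{2}
$$

For a nonempty set $S\subseteq\{1,\dots,K\}$, let $u_S$ be the uniform distribution on $S$. The vertices of the simplex are $e_m=u_{\{m\}}$.

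**The Target Statement.** Theorem B.7 of [R] makes two assertions about (2).

1. If the coordinates of $q$ are positive and distinct, and $q_m$ is the largest, then $y(\tau)\to e_m$.
2. Each equilibrium other than a vertex is a saddle, and its stable manifold lies in the union of the hyperplanes $\{y_i=y_j\}$, $i\ne j$.

**Elementary Tools.** Besides existence, uniqueness and continuation of ODE solutions, we use two facts. First, $L_y\ge1/K$ on the simplex, by Cauchy–Schwarz. Second, for continuous $a$,

$$
w'=a(\tau)\,w\quad\Longrightarrow\quad w(\tau)=w(0)\exp\int_0^\tau a . \tag{3}
$$

**Lemma 3.1** (Well-posedness). *The solution of (2) exists for all $\tau\in\mathbb R$, stays in $\Delta^{K-1}$, and has the same support as $q$.*

*Proof.* By (3), each $y_j$ stays positive or stays zero. The defect $w=1-\sum_jy_j$ satisfies $w'=-L_yw$ and $w(0)=0$, so it vanishes identically. The solution thus stays in a compact set and extends to all times. $\square$

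## 4. Winner-Take-All via Reciprocal Gaps

**A Linear Equation Inside the Collision Flow.** The reciprocals $1/y_j$ all solve the same affine equation, so their differences solve a linear one.

**Lemma 4.1** (Reciprocal gaps). *If $q_i,q_j>0$, then for all $\tau\in\mathbb R$,*

$$
\frac1{y_j(\tau)}-\frac1{y_i(\tau)}=\Big(\frac1{q_j}-\frac1{q_i}\Big)E(\tau),
\qquad E(\tau):=\exp\int_0^\tau L_y . \tag{4}
$$

*Proof.* By (2), $(1/y_j)'=L_y/y_j-1$. Subtract the same equation for $i$ and apply (3). $\square$

**Theorem 4.2** (Global limit). *Let $q\in\Delta^{K-1}$, let $S$ be the set of indices at which $q$ is largest, and fix $m\in S$. Then $y(\tau)\to u_S$ as $\tau\to\infty$, and*

$$
y_j(\tau)\le\frac{q_mq_j}{q_m-q_j}\,e^{-\tau/K}\qquad(j\notin S,\ \tau\ge0). \tag{5}
$$

*In particular, $y(\tau)\to e_m$ whenever the maximizer is unique.*

*Proof.* Let $j\notin S$. If $q_j=0$, then $y_j\equiv0$. Otherwise (4) and $L_y\ge1/K$ give

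$$
\frac1{y_j}\;\ge\;\frac1{y_j}-\frac1{y_m}\;\ge\;\Big(\frac1{q_j}-\frac1{q_m}\Big)e^{\tau/K},
$$

which is (5). So the mass outside $S$ tends to zero. For $j\in S$, (4) gives $y_j\equiv y_m$, so the remaining mass is shared equally. $\square$

**Equilibria and Their Stable Sets.** Theorem 4.2 proves assertion 1. Since it identifies the limit of every trajectory, it also identifies the stable set of each equilibrium, that is, the set of initial points attracted to it.

**Corollary 4.3** (Phase portrait). *The equilibria of (2) in $\Delta^{K-1}$ are exactly the points $u_S$. With $k=|S|$, the following hold.*

*(a) The stable set of $u_S$ in $\Delta^{K-1}$ consists of the points whose set of maximizers is $S$. It lies in $\{y_i=y_j\}$ for all $i,j\in S$.*

*(b) The Jacobian $DV(u_S)$ has eigenvalues $1/k$ and $-1/k$, with multiplicities $k-1$ and $K-k+1$. On the tangent space $\{h:\sum_jh_j=0\}$, the multiplicities are $k-1$ and $K-k$.*

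*Proof.* We have $L_{u_S}=1/k$, so $V(u_S)=0$. Conversely, an equilibrium is its own limit, so it equals some $u_S$ by Theorem 4.2. Part (a) restates that theorem.

For (b), let $\bar h=\langle u_S,h\rangle$ be the mean of $h$ over $S$. Differentiating $V$ gives

$$
k\,\big(DV(u_S)h\big)_j=\begin{cases}h_j-2\bar h,& j\in S,\\ -h_j,& j\notin S.\end{cases}
$$

This map fixes the zero-sum vectors supported on $S$ and negates the vectors that are constant on $S$. These subspaces are orthogonal complements, of dimensions $k-1$ and $K-k+1$. The first lies in the tangent space, and the second meets it in dimension $K-k$. $\square$

For $k\ge2$ both signs occur in the spectrum of $DV(u_S)$. Together with (a), this proves assertion 2.

*Remark 4.4 (The meaning of "saddle").* Within the simplex, $u_S$ is a saddle for $2\le k<K$, while the barycenter ($k=K$) is a source, as Bratus et al. (2026) also note. At the barycenter, the word "saddle" in [R] must therefore be read in $\mathbb R^K$. The claim about stable manifolds holds in that reading too. Suppose a solution in $\mathbb R^K$ tends to $u_S$, and let $i,j\in S$. By (3), $y_i$ and $y_j$ are positive throughout, so (4) applies, with $E(\tau)\ge1$ for $\tau\ge0$. Its left side tends to zero, which forces $q_i=q_j$.

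**What the Identity Replaces.** Each of the other routes we know needs some fact about the trajectory before it can conclude.

| Route | Steps after well-posedness |
|---|---|
| Lyapunov, as in [R] | Find a potential; classify the equilibria; apply an invariance principle; prove order preservation; exclude ties in the limit. |
| Ratios $y_j/y_m$ | Derive the ratio equation; prove that the leader keeps its lead; use this to bound the decay rate; integrate. |
| Closed form, or reciprocals $e^{-\theta_j}$ | Introduce a new clock or logits; solve in those variables; show that the clock reaches its endpoint or the leading logit diverges; renormalize. |
| Reciprocal gaps | Derive (4); insert $L_y\ge1/K$. |

The last step of the Lyapunov route needs an argument beyond order preservation, because a positive gap $y_m-y_j$ could still tend to zero. The issue does not arise with (4), which controls the size of a gap along with its sign.

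## 5. Conclusion and Limitations

The collision flow multiplies all reciprocal gaps by one factor, which is at least $e^{\tau/K}$. Winner-take-all, the behavior under ties, and the stable sets all follow from this. G²RPO reverses the flow, and the same gaps then contract.

**Extent of the Simplification.** The theorem and the reciprocal substitution have the precedents given in Section 2. What we contribute is the direct argument, which is the shortest we know. It removes most of the Lyapunov proof, and one or two steps of the ratio and closed-form proofs. The table compares methods: we consulted only excerpts of the appendices of d'Aliberti et al. (2026) and Barzdukas et al. (2026).

**Mean-Field Scope.** Identity (4) is exact for the ODE. It does not account for sampling noise, finite steps, clipping, or KL regularization.

## Impact Statement

This work simplifies the analysis of an existing model of RLVR. It introduces no training method or deployed system.

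## A. Further Consequences of the Reciprocal Identity

**Overview.** The main proof is complete and uses nothing from the appendices. Here we derive the companion results of [R] from (4), and then return from internal time to training time.

### A.1. Sharp Collapse Rates

**Proposition A.1** (Leading constants). *In the setting of Theorem 4.2, let $k=|S|$. For every $j\notin S$,*

$$
\lim_{\tau\to\infty}e^{\tau/k}y_j(\tau)=\frac{q_j}{k(q_m-q_j)}\prod_{\ell\notin S}\Big(1-\frac{q_\ell}{q_m}\Big)^{-1/k}.
$$

*Proof.* Zero coordinates stay zero and contribute a factor $1$ to the product, so we may discard them. By (2), $(\log(Ey_\ell))'=y_\ell$. Summing over $\ell$ and integrating gives

$$
\prod_\ell(Ey_\ell)=e^\tau\prod_\ell q_\ell. \tag{6}
$$

For $\ell\in S$ we have $y_\ell\to1/k$. For $\ell\notin S$, dividing (4) by $E\to\infty$ gives $Ey_\ell\to q_mq_\ell/(q_m-q_\ell)$. Substituting these limits into (6) and taking $k$th roots yields

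$$
e^{-\tau/k}E\to k\,q_m\prod_{\ell\notin S}(1-q_\ell/q_m)^{1/k}.
$$

The claim follows by dividing the limit of $Ey_j$ by this one. $\square$

For $k=1$ and interior $q$, this determines the constants in [R, Proposition B.8]. The other estimates there follow from $1-y_m=\sum_{j\ne m}y_j$ and $1-L_y=2(1-y_m)+O((1-y_m)^2)$.

### A.2. Sign Reversal: The Bad Block and G²RPO

**Proposition A.2** (Arbitrary gain). *Let $x'=a(\tau)V(x)$ with $a$ continuous and $x(0)=q$ in the interior of $\Delta^{K-1}$. Put $A(\tau)=\int_0^\tau a$. If $A\to+\infty$, then $x$ tends to the uniform distribution on the maximizers of $q$. Whenever $A(\tau)\le0$,*

$$
|x_i(\tau)-x_j(\tau)|\le\Big|\frac1{q_i}-\frac1{q_j}\Big|\,e^{A(\tau)/K}.
$$

*In particular, $x\to\frac1K\mathbf 1$ if $A\to-\infty$.*

*Proof.* By uniqueness, $x(\tau)=y(A(\tau))$, where $y$ solves (2). Theorem 4.2 gives the first claim. For the bound, combine (4) with $|x_i-x_j|\le|1/x_i-1/x_j|$ and with $E(s)\le e^{s/K}$ for $s\le0$. $\square$

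Taking $a=-1$, with $M$ in place of $K$, gives the uniform limit of the bad block [R, Corollary B.9]. Taking $a=1-\lambda_0$ with $\lambda_0>1$ gives the uniform limit of the good block under G²RPO [R, Corollary E.3].

### A.3. From Internal Time to Training Time

In internal time, (1) gives $(\log\frac p{1-p})'=-(L_y+L_z)\in[-2,0]$. Hence $p(\tau)\in(0,1)$ for every finite $\tau$. The training time

$$
t(\tau)=\int_0^\tau\frac{ds}{\kappa(p(s))}
$$

is therefore finite, continuous and strictly increasing. Since $\kappa\le\eta/2$, we also have $t(\tau)\ge2\tau/\eta$. Thus $\tau\mapsto t$ is an increasing bijection of $[0,\infty)$, and the limits of $y$ and $z$ under (1) hold as $t\to\infty$ as well.

## B. When Is the Inverse-Probability Bonus Unique?

**Setup.** In [R], a centered bonus $B$ moves a block distribution $x\in\Delta^{n-1}$ along the vector

$$
\mathcal C_x(B)_i=x_i\Big(x_iB_i-\sum_\ell x_\ell^2B_\ell\Big).
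$$

Theorem C.8 of [R] applies this operator to arbitrary bonuses of the form $B_i=f(x_i)$. It asserts, for $n\ge3$, that if

$$
\mathcal C_x(B)=\alpha(x)V(x) \tag{7}
$$

holds for all $x$ with some scalar $\alpha(x)$, then $f(s)=c/s+d$. Writing $g(s)=sf(s)$, the conclusion is that $g$ is affine.

**Lemma B.1** (Collinearity). *At an interior point $x$, condition (7) holds if and only if the points $(x_i,g(x_i))$ lie on a line of slope $\alpha(x)$. If $f$ is defined on $[0,1]$, the "if" direction also holds on the boundary.*

*Proof.* Put $w_i=g(x_i)-\alpha(x)x_i$. The $i$th coordinate of $\mathcal C_x(B)-\alpha(x)V(x)$ is $x_i(w_i-\langle x,w\rangle)$. These all vanish if $w$ is constant, and the converse holds when every $x_i>0$. $\square$

**Theorem B.2** (Uniqueness for four or more modes). *Let $n\ge4$, and let $f:(0,1)\to\mathbb R$ be any function satisfying (7) at every interior point. Then $f(s)=c/s+d$ for constants $c,d$. If also $f(1/n)=0$, then $f$ is a multiple of $\frac1{ns}-1$.*

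*Proof.* Since $n\ge4$, any three positive numbers with sum less than $1$ occur among the coordinates of an interior point. By Lemma B.1, the corresponding points of the graph of $g$ are collinear. Hence $g(s)=c+ds$ on $(0,1/3)$ for some $c,d$.

Given any $s\in(0,1)$, choose distinct $a,b\in(0,(1-s)/3)$. Then $a+b+s<1$, so $(s,g(s))$ lies on the same line. Finally, $f(1/n)=0$ means $d=-cn$. $\square$

**Proposition B.3** (Failure for three modes). *For $n=3$, the function $f(s)=(s-\frac13)(s-\frac23)$ satisfies (7) on all of $\Delta^2$ and has $f(1/3)=0$. It is not of the form $c/s+d$.*

*Proof.* Put $\sigma_2=x_1x_2+x_1x_3+x_2x_3$ and $\sigma_3=x_1x_2x_3$. Since $x_1+x_2+x_3=1$, each $x_i$ is a root of $s^3-s^2+\sigma_2s-\sigma_3$. Therefore

$$
g(x_i)=x_i^3-x_i^2+\tfrac29x_i=\big(\tfrac29-\sigma_2\big)x_i+\sigma_3 .
$$

Lemma B.1 gives (7) with $\alpha(x)=\frac29-\sigma_2$. The function $g$ is cubic, so it is not affine. $\square$

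*Remark B.4 (The gap and a repair).* The argument in [R] infers that $g$ is affine from collinearity over triples with sum exactly $1$. The classical chord law on a cubic curve, used above, shows that this is insufficient.

Uniqueness is restored at $n=3$ if $\alpha$ is required to be constant. By Lemma B.1, $g(s)-\alpha s$ then takes equal values at any $a,b>0$ with $a+b<1$. Any two points of $(0,1)$ have a common such partner, so $g$ is affine. The G²RPO bonus has constant $\alpha$ for each fixed gain, so the counterexample does not affect the algorithm.
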